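# Selecting Sparse Group Models Without Learning Their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the active groups of a sparse group model can be identified when the feature covariance is unknown and the samples are too few to learn the weights. Suppose that $h$ groups of size $G$ are active and that the covariance has condition number at most $\kappa$. The minimax fraction of the signal that a selector misses follows a staircase in the sample size, with steps at $n\approx hG^{1/2},hG^{3/4},hG^{5/6},\dots$. After step $t$, it equals the squared worst-case error of $t$ Chebyshev iterations, up to a factor $1+1/L$ when $Lh$ groups may be reported. The upper bound comes from a one-pass algorithm that allows arbitrary overlaps and needs only four moments. The lower bound holds against every procedure on Gaussian designs. We also find the exchange rate between labeled and unlabeled samples, and the asymptotic exponent of the sample size needed for exact group recovery.

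## 1 Introduction

In many uses of structured sparsity, the groups are the object of interest. A study of drug response asks which pathways matter, and may have no need for the weight of each gene. The features in such studies are correlated in unknown ways, the groups overlap, and labeled samples are scarce.

Wang et al. (2023) approach this setting through a Boolean relaxation of the cardinality-constrained program, and evaluate it by its recovery accuracy at small sample sizes. Their recovery guarantees cover disjoint groups in two Gaussian ensembles, and require more samples than there are nonzero weights. They argue near-optimality from the lower bound of Wainwright (2007), which concerns individual features. This leaves open how many samples the groups themselves require.

We answer this question. Let $h$ groups of size $G$ be active, and put $k=hG$. When $n=o(k)$, no estimator of the weights is asymptotically better than zero in the worst case. Nevertheless, the groups can be located. Define

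$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varepsilon_t=\frac{2}{q^t+q^{-t}},\qquad n_t=hG^{1-1/(2t)}.\tag{1}$$

For sample sizes well inside $(n_t,n_{t+1})$, the best selector that reports a large constant multiple of $h$ groups misses a fraction $\varepsilon_t^2$ of the signal in the worst case. For $\kappa=9$ the values are as follows.

| $n/h$ | below $G^{1/2}$ | $G^{1/2}$ to $G^{3/4}$ | $G^{3/4}$ to $G^{5/6}$ | $G^{5/6}$ to $G^{7/8}$ |
|---|---|---|---|---|
| Missed fraction | 1 | 0.64 | 0.22 | 0.06 |

We make three **contributions**.

1) We give an algorithm that tracks the group norms of a population gradient method without approximating its iterates. It selects among many overlapping groups from polynomially fewer samples than weights (Theorem 2.1).

2) We prove a matching information-theoretic lower bound (Theorem 3.2). Together the bounds give the location and height of every step, with or without unlabeled data (Theorem 3.3).

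3) We show that exact recovery of comparably strong groups takes about $kG^{-\log(1/q)/\log h}$ samples (Theorem 3.4). The saving over $k$ is at most logarithmic once $h$ is polynomial in $G$. With known covariance, about $k/\sqrt G$ samples suffice for every $h$.

### 1.1 RELATED WORKS

The theory of the group Lasso and of doubly sparse regression mainly treats sample sizes at which the weights can be estimated (Huang & Zhang, 2010; Lounici et al., 2011; Cai et al., 2022). Liu et al. (2025) give necessary and sufficient signal conditions for exact recovery. Their positive result assumes a restricted isometry property, which forces $n$ to be at least the number of nonzero weights.

With known covariance, about $\sqrt G$ samples detect a signal in $G$ coordinates and estimate its strength (Ingster et al., 2010; Dicker, 2014). Our first step is this known phenomenon. Verzelen & Gassiat (2018) show that unknown covariance obstructs consistent estimation of the explained variance.

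The closest work is Kong & Valiant (2018). For unknown, well-conditioned covariance in dimension $d$, they estimate the explained variance to accuracy $\epsilon$ from $d^{1-\Theta(1/\log(1/\epsilon))}$ samples, and prove a lower bound of the same form. The idea of trading polynomial degree against the exponent of the sample size is theirs. Foster et al. (2019) use related estimators to compare nested models. We search over all sets of $h$ groups with logarithmic dependence on the number of groups, and we identify the exact exponent and limiting error at each degree.

Our algorithm builds on model-based hard thresholding (Baraniuk et al., 2010) with enlarged supports (Jain et al., 2014). The hard instance starts from the classical worst case for Krylov methods (Greenbaum, 1979; Nemirovsky, 1992). Lemma D.2 adapts the hypercontractive subspace-sampling idea of Klartag & Regev (2011).

## 2 GROUP SELECTION WITH FEWER SAMPLES THAN WEIGHTS

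Section 2.1 states the problem, Section 2.2 describes the algorithm, and Section 2.3 gives its guarantee. All proofs are in the supplementary materials.

### 2.1 SPARSE GROUP MODEL AND THE SELECTION PROBLEM

Let $g_1,\dots,g_b$ be groups of size at most $G$ that cover $\{1,\dots,d\}$. A group is *active* if $w_{g_j}\ne0$, as in the intersection-closed model of Wang et al. (2023). We observe $N$ independent feature vectors, of which the first $n$ carry labels. The supervised case is $N=n$. All vector norms are Euclidean.

**Assumption A.** The matrix $\Sigma=\mathbb E xx^\top$ satisfies $I\preceq\Sigma\preceq\kappa I$, where $\kappa>1$. With $\beta=\mathbb E[xy]$, the vector $w=\Sigma^{-1}\beta$ has norm one and at most $h$ active groups. Also, $\mathbb Ey^4\le K$ and $\mathbb E(a^\top x)^4\le K$ for all unit vectors $a$.

The bounds $\kappa,K,h$ are known, but $\Sigma$ is not. A *Gaussian instance* has disjoint groups of size $G$, features $x\sim\mathcal N(0,\Sigma)$, and labels $y=w^\top x+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\gamma^2)$. Here $\gamma>0$ is fixed and $\Sigma,w$ are as above. Assumption A then holds with $K=3(\kappa+\gamma^2)^2$.

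The loss of a set $T$ of groups is

$$\operatorname{miss}(T)=\sum_{i\notin\bigcup_{j\in T}g_j}w_i^2.$$

For disjoint active groups of equal norm, this is $1-A_G$, where $A_G$ is the group accuracy used by Wang et al. (2023). For an integer $L\ge1$, let $R_L$ be the minimax expected loss over Gaussian instances, among selectors that report at most $Lh$ groups. The governing quantity is

$$\Phi_t=\sqrt G\,\frac nk\Big(\frac Nk\Big)^{t-1}.\tag{2}$$

When $N=n$, we have $\Phi_t=(n/n_t)^t$.

The weights cannot be learned when $n=o(k)$, even if $\Sigma=I$ and the active groups are known. Indeed, draw $w$ uniformly from their unit sphere. Reflecting $w$ in the span of the labeled feature vectors, restricted to those groups, leaves the data unchanged. Hence $\mathbb E\|\hat w-w\|^2\ge1-n/k$ for every estimator.

### 2.2 SELECTION THROUGH TWIN REPLAYS

Assign each feature to one group that contains it, and call the resulting disjoint sets *cells*. The support of $w$ lies in a set $S$ of at most $h$ cells. Let $P_T$ be the coordinate projection onto a set $T$ of cells.

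Fix an epoch length $m$, a multiple $t$ of $m$, and an integer $M\ge2$. Let $\mathsf T_m$ be the Chebyshev polynomial, and define $\lambda_1,\dots,\lambda_m\in[1,\kappa]$ by

$$Q_m(\lambda):=\varepsilon_m\mathsf T_m\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)=\prod_{i=1}^m\Big(1-\frac\lambda{\lambda_i}\Big).\tag{3}$$

Then $|Q_m|\le\varepsilon_m$ on $[1,\kappa]$. Extend $(\lambda_i)$ periodically. Starting from $v_0=0$ and $T_0=\emptyset$, consider the population iteration

$$u_i=v_{i-1}+\lambda_i^{-1}(\beta-\Sigma v_{i-1}),\qquad v_i=P_{T_i}u_i.\tag{4}$$

The algorithm stores only the sets $T_i$.

**Replays.** Given $T_1,\dots,T_{i-1}$, a *replay* reruns (4) from the start on fresh data. It replaces $\beta$ throughout by the average of $xy$ over one batch of $n'$ labeled samples. At each step after the first, it replaces $\Sigma$ by the average of $xx^\top$ over a new batch of $N'$ feature vectors. Its output $\hat u_i$ is unbiased for $u_i$, although its noise may be far larger than $u_i$.

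**Twin estimates.** Take two independent replays $\hat u_i,\hat u_i'$, and compute for each cell $g$

$$\sqrt{\max\{0,\langle(\hat u_i)_g,(\hat u_i')_g\rangle\}}.$$

The *twin estimate* of $\|(u_i)_g\|$ is the median of $O(\log(bG))$ independent repetitions.

**Choice of cells.** Let $i'\in\{1,\dots,m\}$ be the position of step $i$ in its epoch.

- If $i'<m$, form $T_i$ by adding to $T_{i-1}$ the $M^{m-i'}Lh$ other cells with the largest estimates.
- If $i'=m$, let $T_i$ be the $Lh$ cells with the largest estimates overall.

If too few cells are available, take all of them. The algorithm outputs the groups indexed by $T_t$. In one further round it uses projected replays $P_{T_t}\hat u_t$ to compute twin estimates $r_j$ of $\|(v_t)_{g_j}\|$ for the original, possibly overlapping, groups.

The batch sizes are $n'=\lfloor n/\Lambda\rfloor$ and $N'=\lfloor N/\Lambda\rfloor$, where $\Lambda$ is a large constant times $t^2\log(bG)$. The labeled batches then use at most $n/2$ samples and the other batches at most $N/2$. Each sample is read at most once, and the running time is polynomial.

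### 2.3 THEORETICAL GUARANTEE

**Theorem 2.1.** *Suppose that Assumption A holds, $N\le k$, and*

$$\Phi_t\ge\big(Ct^2\log(bG)\big)^t.$$

*Each of the following holds with probability at least $1-1/(bG)$.*

1. *Let $\delta>0$ and $m=t$. For suitable $M,C$ depending only on $t,\delta,L,\kappa,K$,*
$$\operatorname{miss}(T_t)\le(1+1/L)\,\varepsilon_t^2+\delta.$$
2. *Let $q<\bar q<1$ and $L=1$. For suitable $m,M,C$ depending only on $\bar q,\kappa,K$, and any multiple $t$ of $m$,*
$$\max_j\big|r_j-\|w_{g_j}\|\big|\le2\bar q^{\,t}.$$

The proof is in Section A. Each step of a replay multiplies the noise variance by about $k/N$. Correlating two replays within a group gains a factor $\sqrt G$. The quantity $\Phi_t$ compares these two effects.

## 3 MATCHING LOWER BOUNDS ON AN ENSEMBLE OF RANDOM INSTANCES

We construct instances in which some active groups first appear at gradient step $t+1$. We then show that no use of the data reveals them before $\Phi_{t+1}$ becomes appreciable.

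### 3.1 THE CHAIN ENSEMBLE

**Lemma 3.1.** *For each $t\ge0$ there are a unit vector $\omega\in\mathbb R^{t+1}$ with $|\omega_{t+1}|=\varepsilon_t$ and a centered Gaussian vector $\xi$ with covariance $I\preceq J\preceq\kappa I$ such that*

$$\omega^\top\xi=\sigma_0z_0,\qquad \xi_i=\alpha_iz_{i-1}+\sigma_iz_i\quad(1\le i\le t),\qquad \xi_{t+1}=\alpha_{t+1}z_t.\tag{5}$$

*Here $z_0,\dots,z_t$ are independent standard normals, and $\alpha_i,\sigma_i$ are constants.*

In particular, $\sigma_0^2\le\kappa$ and $\alpha_i^2+\sigma_i^2\le\kappa$. Fix $\delta\in(0,1/2]$ and an integer $1\le h_2\le(1-\delta)h$, and put

$$h_1=h-h_2,\qquad B=\Big\lceil\frac{2Lh}{\delta h_2}\Big\rceil,\qquad G'=\Big\lfloor\frac{\delta^2G}{12L(t+1)}\Big\rfloor,\qquad r=h_2BG'.$$

**Groups.** Designate $h_1$ *carrier* groups. Form $t$ disjoint *layers*, each containing $\lfloor G/(t+1)\rfloor$ coordinates from every carrier. Each layer has dimension $r+\nu$, where

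$$\nu\ge\frac{\delta k}{4(t+1)}.\tag{6}$$

This follows from $h_2B\le3Lh/\delta$, provided that $G\ge t+1$. Designate also $h_2B$ *candidate* groups, arranged in $h_2$ *slots* of $B$ groups. Mark $G'$ coordinates in each candidate.

**Features.** Draw independent Haar orthogonal matrices $O_1,\dots,O_t$ of size $r+\nu$, shared by all samples. For each sample take $r$ independent copies of $\xi$, so that each $\xi_i$ becomes a vector in $\mathbb R^r$. Layer $i$ holds $O_i(\xi_i,H_i)$, with a fresh $H_i\sim\mathcal N(0,I_\nu)$. The marked coordinates hold $\xi_{t+1}$. All other features are independent standard normals. Thus $I\preceq\Sigma\preceq\kappa I$.

**Weights.** Independently in each slot, choose a uniformly random *hidden* group and a uniformly random unit vector on its marked coordinates. Concatenate these vectors, with zeros elsewhere, and divide by $\sqrt{h_2}$ to obtain a unit vector $p\in\mathbb R^r$. Set $w=\omega_iO_i(p,0)$ on layer $i$, $w=\omega_{t+1}p$ on the marked coordinates, and $w=0$ elsewhere.

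Then $\|w\|=1$, at most $h$ groups are active, and each hidden group has squared norm $\varepsilon_t^2/h_2$.

**Theorem 3.2.** *There is $C=C(\kappa,\gamma,L,\delta)$ with the following property. Suppose that $b\ge Ch$, $G\ge C(t+1)^2$, $\sqrt G\le N\le k/(C(t+1))$, and*

$$\frac h{h_2}\,\Phi_{t+1}\le\big(C(t+1)\big)^{-(t+1)}.$$

*Then every selector that reports at most $Lh$ groups reports at most $\delta h_2$ hidden groups in expectation. Consequently $R_L\ge(1-\delta)\varepsilon_t^2$.*

The proof is in Section B. We also record that the carriers have nearly equal norms. Each $O_i(p,0)$ is uniform on a sphere, so chi-square tail bounds give, for $0<x<1$,

$$\|w_{g_j}\|^2\in(1\pm x)\frac{1-\varepsilon_t^2}{h_1}\quad\text{for all carriers } j,\tag{7}$$

except with probability at most $4th\exp(-cx^2G/(t+1))$.

### 3.2 THE MINIMAX STAIRCASE AND EXACT RECOVERY

**Theorem 3.3.** *Fix $\kappa,\gamma,L$ and $t\ge1$. Let $h\ge2$, $G\to\infty$ and $b/h\to\infty$. If $\Phi_t/\log^t(bG)\to\infty$ and $\Phi_{t+1}\to0$, then*

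$$\varepsilon_t^2-o(1)\le R_L\le(1+1/L)\,\varepsilon_t^2+o(1).$$

*For $N=n$, the conditions read $n_t\log(bG)\ll n\ll n_{t+1}$. If $N=n=o(h\sqrt G)$, then $R_L\to1$.*

The theorem also gives the value of unlabeled data. Suppose that $n=kG^{-c}$ and $N=kG^{-a}$ with $0<a\le c<1/2$, and that $\log b=G^{o(1)}$. Away from the boundaries, the attainable step is the largest $t$ with $c+(t-1)a<1/2$.

The lower bound does not rely on uneven signals. If $h\to\infty$ and $\log h=o(G)$, take $h_2=\lfloor\varepsilon_t^2h\rfloor$. By (7), all active groups then have squared norm $(1+o(1))/h$. So the same staircase governs $1-A_G$.

For exact recovery, let $N=n$. Let $n^*$ be the least sample size at which some procedure outputs exactly the active groups, with probability at least $2/3$, on every Gaussian instance whose active groups all have norm at least $1/(2\sqrt h)$.

**Theorem 3.4.** *Fix $\kappa,\gamma$ and $\delta_0\in(0,1)$. Let $h,G,b/h\to\infty$ with $\log b\le G^{1/4}$, and put $a=\log(1/q)/\log h$. There are constants $c,C>0$ such that eventually*

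$$n^*\ge\frac{c\,kG^{-(1+\delta_0)a}}{\log h},$$

*and $n^*\le CkG^{-(1-\delta_0)a}\log^3(bG)$ whenever this last quantity is at most $k$. The upper bound holds under Assumption A with arbitrary overlaps.*

In contrast, if $\Sigma$ is known, one can apply twin estimates directly to $\Sigma^{-1}\hat\beta$. The proof of Lemma A.1 then gives exact recovery from $O(h\sqrt G\log(bG))$ samples.

## 4 Conclusion

Below the sample size needed to learn the weights, the data are worth a definite number of population gradient steps for selecting groups. That number is the largest $t$ for which $\Phi_t$ is large, and the resulting error is the Chebyshev error after $t$ steps.

Three gaps remain. The step locations are determined up to a factor $\log(bG)$. Their heights are determined up to a factor $1+1/L$, which is two when exactly $h$ groups are reported. Finally, suppose that each active group has only $s$ nonzero weights. The upper bounds are unchanged, while the lower bounds hold with $s$ in place of $G$. They match when $s/G$ is bounded below, but we do not settle the case where $s$ is polynomially smaller than $G$.

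# Supplementary Materials

## A PROOF OF THEOREM 2.1

For large $C$, the hypothesis implies $1\le n'\le N'\le k$. Since $\Phi_t\le\sqrt G$, it also implies $t\le\log G$.

### A.1 ACCURACY OF THE TWIN ESTIMATES

**Lemma A.1.** *With probability at least $1-1/(bG)$, all twin estimates have error at most $\eta$, where*

$$h\eta^2\le(C_0\Lambda)^t/\Phi_t.$$

*The constant $C_0$ depends only on $m,M,L,\kappa,K$.*

*Proof.* Condition on the earlier rounds, so that the sets used in the current replays are fixed. Independence of the batches gives $\mathbb E\hat u_i=u_i$. Write $\hat v_i=P_{T_i}\hat u_i$ and $a_i^2=\|\operatorname{Cov}(\hat u_i)\|_{\rm op}$, with $a_0=0$. Then

$$\hat u_i-u_i=\Big(I-\frac{\Sigma}{\lambda_i}\Big)(\hat v_{i-1}-v_{i-1})+\frac{\hat\beta-\beta}{\lambda_i}-\frac{(\hat\Sigma_i-\Sigma)\hat v_{i-1}}{\lambda_i}.$$

We have $\|I-\Sigma/\lambda_i\|\le\kappa$ and $\|v_i\|\le(2\kappa)^i$. Each $T_i$ covers at most $M^mLk$ coordinates, so

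$$\mathbb E\|\hat v_i\|^2\le(2\kappa)^{2i}+M^mLk\,a_i^2.$$

Take the inner product of the recursion with a unit vector. Minkowski's inequality and the fourth-moment bounds give

$$a_i\le\kappa a_{i-1}+\sqrt{K/n'}+\sqrt{K/N'}\Big((2\kappa)^{i-1}+\sqrt{M^mLk}\,a_{i-1}\Big).$$

Since $n'\le N'\le k$, induction yields, for all $i\le t$,

$$a_i^2\le a^2:=\frac{(C')^t}{n'}\Big(\frac k{N'}\Big)^{t-1},$$

with $C'$ independent of $t$.

Let $g$ have at most $G$ coordinates. Put $x=\|(u_i)_g\|$ and $\vartheta=aG^{1/4}$. The inner product $Y$ of two independent replays on $g$ has mean $x^2$ and variance at most $2a^2x^2+Ga^4$. Hence, with probability at least $3/4$,

$$|Y-x^2|\le3\vartheta x+2\vartheta^2.$$

On this event $|\sqrt{Y_+}-x|\le5\vartheta$. Indeed, the left side is at most $|Y-x^2|/x$, which suffices when $x\ge\vartheta$. It is also at most $|Y-x^2|^{1/2}$, which suffices otherwise.

The same argument applies to $\hat v_t$. Taking medians and a union bound over the $(t+1)b$ estimates proves the claim with $\eta=5aG^{1/4}$, because $h\sqrt G=k/\sqrt G$. $\square$

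### A.2 PROGRESS IN ONE EPOCH

We use the following comparison. Suppose that every cell in a set $D$ has an estimate no larger than that of every cell in a nonempty set $A$. If the estimates are $\eta$-accurate, each cell in $D$ has norm at most $\|P_Au\|/\sqrt{|A|}+2\eta$. Therefore

$$\|P_Du\|\le\sqrt{|D|/|A|}\,\|P_Au\|+2\eta\sqrt{|D|}.\tag{8}$$

**Lemma A.2.** *Number the steps of an epoch $1,\dots,m$, and suppose that its estimates are $\eta$-accurate. For every $\delta>0$ there are $M,C_1$, depending only on $m,\delta,L,\kappa$, such that*

$$\sqrt{\operatorname{miss}(T_m)}\le\sqrt{1+1/L}\,(\varepsilon_m+\delta)\|v_0-w\|+C_1\eta\sqrt h,$$

$$\|v_m-w\|\le3(\varepsilon_m+\delta)\|v_0-w\|+C_1\eta\sqrt h.$$

*Proof.* Let $U=T_{m-1}\cup T_m\cup S$ and $e_i=v_i-w$. Let $\Sigma_U$ be the principal submatrix of $\Sigma$ on $U$. Its spectrum lies in $[1,\kappa]$. Every $e_i$ is supported on $U$, so

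$$P_Uu_i-w=(I-\Sigma_U/\lambda_i)e_{i-1},\qquad e_i=(I-\Sigma_U/\lambda_i)e_{i-1}-f_i,$$

where $f_i=P_{U\setminus T_i}u_i$.

Let $i<m$. Summing the sizes of the later additions gives $|U\setminus T_i|\le2M^{m-i-1}Lh$. Outside $T_{i-1}$ we have $u_i=-\Sigma e_{i-1}/\lambda_i$. Apply (8) with $A=T_i\setminus T_{i-1}$ to obtain

$$\|f_i\|\le\kappa\sqrt{2/M}\,\|e_{i-1}\|+O(\eta\sqrt h).$$

If all cells were taken, then $f_i=0$. Here and below the implied constants may depend on $m,M,L,\kappa$.

It follows that $\|e_i\|\le(2\kappa)^i\|e_0\|+O(\eta\sqrt h)$ for $i<m$. Unrolling the recursion and using (3) gives

$$E:=\|P_Uu_m-w\|\le\Big(\varepsilon_m+m(2\kappa)^m\sqrt{2/M}\Big)\|e_0\|+O(\eta\sqrt h).$$

Choose $M$ so that the factor in parentheses is at most $\varepsilon_m+\delta$.

Now put $D=S\setminus T_m$ and $A=T_m\setminus S$. If $D$ is nonempty, then $|D|/|A|\le1/L$. Since $P_Aw=0$, (8) and Cauchy–Schwarz give

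$$\|P_Dw\|\le\|P_D(u_m-w)\|+L^{-1/2}\|P_A(u_m-w)\|+2\eta\sqrt h\le\sqrt{1+1/L}\,E+2\eta\sqrt h.$$

Both claims follow, because $\operatorname{miss}(T_m)\le\|P_Dw\|^2$ and $\|e_m\|\le E+\|P_Dw\|$. $\square$

*Proof of Theorem 2.1.* By Lemma A.1, taking $C$ large makes $\eta\sqrt h\le c^t$ for any prescribed $c>0$. Part 1 follows from one application of Lemma A.2 with $v_0=0$.

For part 2, choose $m$ with $12q^m\le\min\{\bar q^m,1/2\}$, and use Lemma A.2 with $\delta=\varepsilon_m\le2q^m$. Each epoch multiplies the error by at most $12q^m$ and adds at most $C_1\eta\sqrt h$. Therefore

$$\big|r_j-\|w_{g_j}\|\big|\le\|v_t-w\|+\eta\le\bar q^{\,t}+(2C_1+1)\eta\sqrt h\le2\bar q^{\,t}.\qquad\square$$

## B PROOF OF THEOREM 3.2

The proof uses Lemmas D.1 and D.2. Let $\mathbb P_p$ be the law of the data given $p$, averaged over $O_1,\dots,O_t$. It is defined for every unit vector $p\in\mathbb R^r$.

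Fix one slot and condition on the part of $p$ in the other slots. For now, let the part in this slot range over the whole sphere of radius $h_2^{-1/2}$ in $\mathbb R^{BG'}$.

**Step 1: comparing two directions.** Take distinct $p,p'$ of this form. Write

$$p=p^++sp^-,\qquad p'=p^+-sp^-,$$

where $p^-$ is a unit vector orthogonal to $p^+$ and $s^2\le1/h_2$.

Stack the samples as rows. The variables in (5) become independent standard Gaussian matrices $Z_i\in\mathbb R^{N\times r}$, and the $H_i$ become $N\times\nu$ matrices. Put $\Xi_i=\alpha_iZ_{i-1}+\sigma_iZ_i$. Layer $i$ of the design is $[\Xi_i,H_i]O_i^\top$. Since $O_i$ is Haar, its conditional law given $[\Xi_i,H_i]$ depends only on $\Xi_i\Xi_i^\top+H_iH_i^\top$.

Define

$$z_i=Z_ip^-,\qquad \Gamma_i=(\Xi_ip^-)(\Xi_ip^-)^\top+H_iH_i^\top,\qquad y_\pm=\pm s\sigma_0(z_0)_{1:n}+\epsilon.$$

The components of the $Z_i$ orthogonal to $p^-$ are independent of these variables. Together with $(y_\pm,\Gamma_1,\dots,\Gamma_t,z_t)$, they determine the labels, the marked columns and the Gram matrix of every layer. Hence $\mathbb P_p$ and $\mathbb P_{p'}$ are obtained from the laws $\mathbb Q_+$ and $\mathbb Q_-$ of Lemma D.1 by the same randomized map.

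For any laws $P,Q$, event $A$ and $\mu>0$,

$$P(A)\le e^\mu Q(A)+\frac{\mathrm{KL}(P\|Q)+1}\mu.$$

This is Markov's inequality applied to the positive part of $\log(dP/dQ)$. Lemma D.1 therefore gives

$$\mathbb P_p(A)\le e^\mu\mathbb P_{p'}(A)+\delta',\qquad \delta'=\frac{I+1}\mu+(1+e^\mu)C_2(t+1)e^{-c_2N},\tag{9}$$

where $I=C_2(n/h_2)(C_2N/\nu)^t$. By (6) and the hypotheses, for large $C$ the lemma applies and

$$I\le\frac{C_2\sqrt G}{C(t+1)}.$$

Take $\mu=c_0\sqrt{G'}$, with a small constant $c_0\le\min\{1,c_2/2\}$. Since $N\ge\sqrt G$ and $G\ge C(t+1)^2$, we have $\delta'\to0$ as $C\to\infty$, uniformly in $t$.

**Step 2: hiding the group.** Let $\bar{\mathbb P}$ be the average of $\mathbb P_{p'}$ over the whole sphere of the slot. Averaging (9) gives the same inequality with $\bar{\mathbb P}$ in place of $\mathbb P_{p'}$.

Now rotate the slot's coordinates simultaneously in $p$ and in all the $Z_i$. This preserves the law of the $Z_i$, the labels and the Gram matrices of the layers. It only rotates the slot's marked columns. Thus the family $\mathbb P_p$ has the symmetry required by Lemma D.2.

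Let $\mathbb P^{j}$ be the law of the data when candidate $j$ is the hidden group of this slot. It is the average of $\mathbb P_p$ over the sphere of a $G'$-dimensional subspace. Choose first $c_0$ small and then $C$ large. Lemma D.2 gives

$$\mathrm{TV}(\mathbb P^j,\bar{\mathbb P})\le\delta/4\quad\text{for every }j.$$

**Step 3: counting.** Let $T$ be the reported set. The actual law of the data is the average of the $\mathbb P^j$, and is within $\delta/2$ of each of them. Therefore

$$\Pr[\text{the slot's hidden group is in }T]=\frac1B\sum_j\mathbb P^j(j\in T)\le\frac{\mathbb E|T\cap\text{slot}|}B+\frac\delta2.$$

Remove the conditioning and sum over the slots. The expected number of reported hidden groups is at most $Lh/B+\delta h_2/2\le\delta h_2$. Each unreported hidden group adds $\varepsilon_t^2/h_2$ to the loss. $\square$

## C PROOFS OF THE MINIMAX CONSEQUENCES

*Proof of Theorem 3.3.* We have $N/k=\Phi_{t+1}/\Phi_t\to0$. Eventually $\Phi_1\ge\Phi_t\ge1$, so $N\ge n\ge h\sqrt G$. The upper bound is Theorem 2.1(1), since the loss is at most one on the failure event. The lower bound is Theorem 3.2 with $h_2=\lfloor h/2\rfloor$. In both, $\delta>0$ is arbitrary.

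For the last statement, apply Theorem 3.2 with $t=0$, adding unlabeled samples if necessary so that $N\ge\sqrt G$. $\square$

*Proof of Theorem 3.4.* For the upper bound, use Theorem 2.1(2) with the least multiple $t$ of $m$ such that $2\bar q^{\,t}<1/(4\sqrt h)$. Report the groups with $r_j>1/(4\sqrt h)$. This is exactly the active set. The hypothesis of that theorem holds once

$$Ct^2\log(bG)\,kG^{-1/(2t)}\le n\le k.$$

We have $t=O(\log h)$. If $\bar q$ is close enough to $q$, then eventually $1/(2t)\ge(1-\delta_0)a$.

For the lower bound, let $t$ be the largest integer with $\varepsilon_t\ge1/(2\sqrt h)$. Since $q^t\le\varepsilon_t\le2q^t$, we get

$$h\le q^{-2(t+1)},\qquad\varepsilon_t\to0,\qquad\frac1{2t+2}=(1+o(1))a.$$

Use the ensemble with $h_2=L=1$ and $\delta=1/4$. By (7), with probability $1-o(1)$ every active group has norm at least $1/(2\sqrt h)$. All hypotheses of Theorem 3.2 eventually hold for

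$$N=n=\Big\lfloor\frac{q^2kG^{-1/(2t+2)}}{C(t+1)}\Big\rfloor.$$

We may assume that a procedure for exact recovery reports at most $h$ groups. It then finds the hidden group with probability at most $1/4$. So it cannot succeed with probability $2/3$ on every admissible instance. $\square$

## D TECHNICAL LEMMAS

*Proof of Lemma 3.1.* For $t=0$ take $J=\omega=1$. Otherwise let $x_0<\dots<x_t$ be the points of $[1,\kappa]$ with $Q_t(x_l)=(-1)^l\varepsilon_t$.

Lagrange interpolation gives $f(0)=\sum_lc_lf(x_l)$ for $\deg f\le t$, where $c_l=\prod_{j\ne l}x_j/(x_j-x_l)$ has sign $(-1)^l$. Taking $f=Q_t$ shows that $\varepsilon_t\sum_l|c_l|=1$. Put $J=\operatorname{diag}(x_l)$ and $\omega_l=\sqrt{\varepsilon_t|c_l|}$. Then $\|\omega\|=1$ and

$$\langle Q_t(J)\omega,f(J)\omega\rangle=\varepsilon_t^2f(0)\qquad(\deg f\le t).$$

Since $Q_t(0)=1$, the vector $Q_t(J)\omega$ is the component of $\omega$ orthogonal to $J\omega,\dots,J^t\omega$, and its norm is $\varepsilon_t$.

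Change to the Gram–Schmidt basis of $J\omega,\dots,J^{t+1}\omega$. In this basis $J$ is tridiagonal, $J\omega$ is a multiple of the first basis vector, and $|\omega_{t+1}|=\varepsilon_t$.

For $\xi\sim\mathcal N(0,J)$, the sequence $\omega^\top\xi,\xi_1,\dots,\xi_{t+1}$ therefore has tridiagonal covariance. Its first $t+1$ terms are linearly independent and span the last. Orthonormalizing them in order gives (5). $\square$

**Lemma D.1** (Decay along the chain). *Let $z_0,\dots,z_t\in\mathbb R^N$ and $H_1,\dots,H_t\in\mathbb R^{N\times\nu}$ have independent standard normal entries. Put*

$$\xi_i=\alpha_iz_{i-1}+\sigma_iz_i,\qquad\Gamma_i=\xi_i\xi_i^\top+H_iH_i^\top,\qquad y_\pm=\pm s\sigma_0(z_0)_{1:n}+\epsilon,$$

*where $\epsilon\sim\mathcal N(0,\gamma^2I_n)$ is independent. Let $\mathbb Q_\pm$ be the law of $(y_\pm,\Gamma,z_t)$. There are $c_2,C_2>0$, depending only on $\kappa,\gamma$, such that for $N\le c_2\nu$ there exist laws $\tilde{\mathbb Q}_\pm$ with*

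$$\mathrm{TV}(\mathbb Q_\pm,\tilde{\mathbb Q}_\pm)\le C_2(t+1)e^{-c_2N},\qquad \mathrm{KL}(\tilde{\mathbb Q}_+\|\tilde{\mathbb Q}_-)\le C_2s^2n\Big(\frac{C_2N}\nu\Big)^t.$$

*Proof.* **The posterior.** The Wishart density of $H_iH_i^\top$ is proportional to $\det(W)^{\nu'/2}e^{-\operatorname{tr}W/2}$, where $\nu'=\nu-N-1$. By the matrix determinant lemma, the density of $z=(z_0,\dots,z_t)$ given $\Gamma$ is proportional to

$$\exp\Big(-\frac12\sum_{i=0}^t\|z_i\|^2-\sum_{i=1}^tV_i(\xi_i)\Big),\qquad V_i(\xi)=-\frac{\nu'}2\log(1-\xi^\top\Gamma_i^{-1}\xi)-\frac{\|\xi\|^2}2.\tag{10}$$

Here $V_i=\infty$ where the logarithm is undefined.

Call $\Gamma$ *good* if $\|\Gamma_i/\nu-I\|\le C'\sqrt{N/\nu}$ for all $i$. The singular values of $H_i$ lie in $\sqrt\nu\pm2\sqrt N$ except with probability $2e^{-N/2}$ (Davidson & Szarek, 2001). Together with a chi-square bound on $\|\xi_i\|^2$, this shows that $\Gamma$ is good except with probability $O(te^{-cN})$.

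Suppose that $\Gamma$ is good and $\|\xi\|\le16\sqrt{\kappa N}$. Then $\xi^\top\Gamma_i^{-1}\xi=O(N/\nu)$, and

$$\nabla^2V_i(\xi)=\frac{\nu'\Gamma_i^{-1}}{1-\xi^\top\Gamma_i^{-1}\xi}+\frac{2\nu'\Gamma_i^{-1}\xi\xi^\top\Gamma_i^{-1}}{(1-\xi^\top\Gamma_i^{-1}\xi)^2}-I$$

has norm $O(\sqrt{N/\nu})$.

**Truncation.** Multiply $V_i$ by $\chi(\|\xi\|/(8\sqrt{\kappa N}))$, where $\chi$ is a fixed smooth cutoff equal to one on $[0,1]$ and zero on $[2,\infty)$. Call the result $\tilde V_i$, extended by zero. Since $V_i$ and $\nabla V_i$ vanish at the origin,

$$\|\nabla^2\tilde V_i\|\le\theta/\kappa\ \text{ everywhere},\qquad\theta=C''\sqrt{N/\nu}.$$

Take $c_2$ small enough that $\theta\le1/8$. For bad $\Gamma$, set all $\tilde V_i=0$.

Define a modified model by keeping the law of $\Gamma$ and using $\tilde V_i$ in (10). Let $\tilde{\mathbb Q}_\pm$ be the resulting laws.

The modified posterior is even, and its potential has Hessian at least $(1-2\theta)I\succeq\frac34I$. Such a law has covariance at most $\frac43I$, and its 1-Lipschitz functions exceed their means by $x$ with probability at most $e^{-3x^2/8}$ (Bakry et al., 2014). Hence $\mathbb E\|z_i\|^2\le2N$, and the event

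$$\mathcal B=\{\max_i\|z_i\|\le4\sqrt N\}$$

fails with probability $O((t+1)e^{-cN})$. The same bound holds in the original model. For good $\Gamma$, the two posteriors are proportional on $\mathcal B$, so their distance is at most the sum of their masses outside $\mathcal B$. This proves the total variation bound.

**Coupling.** Work in the modified model and condition on $(\Gamma,z_t)$. By evenness, the law of $-z_0$ given $z_t$ is the law of $z_0$ given the endpoint $-z_t$. We couple the conditional laws for the two endpoints.

Run the Langevin diffusions of these two laws in the variables $z_0,\dots,z_{t-1}$. Start both at zero and use the same Brownian motion. By strong convexity, each converges in law to its target. Let $D_i(\tau)$ be the distance between their $i$-th blocks at time $\tau$, with $D_{-1}=0$ and $D_t=2\|z_t\|$. For $i<t$, the Hessian bound gives

$$D_i(\tau)\le\theta\int_0^\tau e^{-(\tau-\tau')}\,(D_{i-1}+2D_i+D_{i+1})(\tau')\,d\tau'.$$

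Let $W$ be the supremum of $D_i/(2\theta)^{t-i}$ over $0\le i\le t$ and a finite time interval. Every term with $i<t$ is at most $(2\theta^2+2\theta+\frac12)W\le\frac{25}{32}W$. Hence $W=D_t$, and at all times

$$D_0\le2(2\theta)^t\|z_t\|.$$

This also holds trivially when $t=0$.

The whole construction is invariant in law under permutations of the $N$ rows. After averaging over $(\Gamma,z_t)$, the first $n$ rows therefore contribute exactly $\frac nN\mathbb ED_0^2\le8n(2\theta)^{2t}$ to the expected squared distance.

For any coupled vectors $Y,Y'$, convexity of relative entropy gives

$$\mathrm{KL}(Y+\epsilon\,\|\,Y'+\epsilon)\le\frac{\mathbb E\|Y-Y'\|^2}{2\gamma^2}.$$

Apply this conditionally on $(\Gamma,z_t)$, whose law does not depend on the sign, and let $\tau\to\infty$. Lower semicontinuity and Fatou's lemma give

$$\mathrm{KL}(\tilde{\mathbb Q}_+\|\tilde{\mathbb Q}_-)\le4\kappa\gamma^{-2}s^2n(2\theta)^{2t}.\qquad\square$$

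**Lemma D.2** (Hiding a subspace). *Let $3\le G'\le D-3$. Let $(P_p)_{p\in S^{D-1}}$ be laws with jointly measurable positive densities, on a space on which the orthogonal group $O(D)$ acts. Suppose that $P_{Op}$ is the image of $P_p$ under $O$. Let $\bar P$ be their uniform average, and let $P_V$ be their average over the unit sphere of a subspace $V$. Suppose that $0\le\mu\le\sqrt{G'}$ and*

$$P_p(A)\le e^\mu\bar P(A)+\delta'\quad\text{for all }p\text{ and }A.$$

*Then, for an absolute constant $C_3$ and every $V$ of dimension $G'$,*

$$\mathrm{TV}(P_V,\bar P)\le\delta'+\sqrt{2\delta'+C_3\mu/\sqrt{G'}}.$$

*Proof.* By symmetry the distance does not depend on $V$, so take $V$ uniformly random. For data drawn independently from $\bar P$, put

$$f(p)=\min\{dP_p/d\bar P,\ e^\mu\},$$

and let $F$ be the average of $f$ over the unit sphere of $V$. The hypothesis, applied to $A=\{dP_p/d\bar P>e^\mu\}$, shows that truncation removes mass at most $\delta'$. Thus $\mathbb EF\ge1-\delta'$ and

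$$\mathrm{TV}(P_V,\bar P)\le\delta'+\sqrt{\mathbb EF^2-1+2\delta'}.$$

It remains to bound $\mathbb EF^2$. Fix the data, and extend $f$ to $\mathbb R^D\setminus\{0\}$ by scale invariance. Its Gaussian mean is at most one, and $0\le f\le e^\mu$.

Let $\Pi$ be the projection onto $V$, and let $H$ be an independent $D\times2$ standard Gaussian matrix. Then $\mathbb E_VF^2=\mathbb Ef(Y)f(Y')$, where $Y,Y'$ are the columns of $\Pi H$.

Let $R$ be the upper left $2\times2$ block of $\Pi$. We claim that $\Pi H$ and $HR^{1/2}$ have the same law. Both are invariant under orthogonal multiplication on either side. By the polar decomposition of $H$, the squared singular values of both are distributed as the eigenvalues of $RH^\top H$. This proves the claim.

Given $R$, the columns of $HR^{1/2}$ are, up to scaling, standard Gaussian vectors with correlation $\rho=R_{12}/\sqrt{R_{11}R_{22}}$. For such a pair, Gaussian hypercontractivity (Nelson, 1973) gives

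$$\mathbb Ef(Y)f(Y')\le\|f\|_{1+|\rho|}^2\le e^{2\mu|\rho|}.$$

Finally, $R$ has the matrix beta density (Muirhead, 1982), proportional to

$$\det(R)^{(G'-3)/2}\det(I-R)^{(D-G'-3)/2}\qquad(0\prec R\prec I).$$

Given the diagonal of $R$, the density of $\rho$ is therefore $(1-\rho^2)^{(G'-3)/2}$ times a nonincreasing function of $|\rho|$. So $|\rho|$ is stochastically dominated by the absolute value of one coordinate of a uniform point on $S^{G'-1}$. That coordinate is sub-Gaussian with variance proxy $1/G'$. For $\mu\le\sqrt{G'}$ it follows that

$$\mathbb EF^2\le\mathbb Ee^{2\mu|\rho|}\le1+C_3\mu/\sqrt{G'}.\qquad\square$$
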